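# Counting Regions: A Quadratic Law for Kikuchi Approximations and an Obstruction in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kikuchi approximations are expected to improve as their clusters grow, provided the clusters are well chosen. We prove a counting law that limits what any choice can achieve. Suppose the Kikuchi entropy on $V$ binary variables never exceeds $H^*$ bits. Then the restriction of the region graph to a random half of the variables has, on average, at most $17VH^*$ outer regions. Now take translation-invariant clusters on $\mathbb Z^d$, $d\ge3$, of any shapes, one of which contains a cube of side $n$. If the cluster sizes are polynomial in $n$, the law implies that the global minimum of the Kikuchi free energy, over all locally consistent beliefs, is wrong by at least $n^{d-2-o(1)}$ per site. This holds for every model with bounded interactions. The error still diverges for clusters of size $2^{n^\alpha}$ with $\alpha<(d-2)/(2d+6)$. For large prime-power alphabets, we also extend the bound $E-V+1$ on the number of loop regions to maxent-normal Kikuchi region graphs of any width with total counting number one.

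## 1 INTRODUCTION

The cluster variation method (Kikuchi, 1951) approximates the entropy of a distribution by inclusion–exclusion over a family of clusters. Generalized belief propagation (GBP) searches for stationary points of the resulting free energy (Yedidia et al., 2005). The main practical difficulty is the choice of clusters. Yedidia et al. asked that the approximate entropy be largest at uniform beliefs, a property called *maxent-normality*, and showed that it can fail when all triples of a complete graph are used. Pakzad & Anantharam (2005) and Loh & Wibisono (2014) gave sufficient conditions for concavity of the entropy.

Welling, Minka & Teh (2005) derived maxent-normal region graphs from expectation propagation, including stars on complete graphs and overlapping boxes on planar grids. They also found a limit: a non-singular loop-graph with $E$ edges and $V$ nodes has at most $E-V+1$ loops. They asked whether this notion of maximality extends to other region graphs. Gelfand & Welling (2012) developed the loop case further.

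On lattices, the corresponding question is which growing families of clusters converge. Schlijper (1983; 1984) proved convergence for specially chosen hierarchies, including a planar one whose clusters grow in a single direction; see Pelizzola (2005) for a review. Recent computations find that some large clusters on the cubic lattice work well while others fail (Votyakov, 2026). We know of no earlier obstruction that applies to clusters of arbitrary shape.

This paper answers the maximality question for Kikuchi region graphs and uses the answer to obtain such an obstruction. The bound $E-V+1$ holds at every width for maxent-normal graphs with total counting number one, when the alphabet size is a prime power $Q\ge V$ (Th.2). A robust version holds for binary variables: unless the entropy greatly overshoots, a random restriction has only quadratically many outer regions (Th.4). Sliding a cluster in $d$ directions produces a number of regions that grows with exponent $d$. For $d\ge3$ this forces the minimum free energy of a periodic hierarchy to diverge, provided its period is fixed, it covers cubes of side $n\to\infty$, and its clusters have at most $2^{n^\alpha}$ sites with $\alpha<(d-2)/(2d+6)$ (Th.6, Th.7). The clusters need not be convex or connected, and any finite number of shapes may be mixed. Throughout, the free energy is minimized over all consistent beliefs, which need not share the symmetry of the lattice.

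## 2 KIKUCHI REGION GRAPHS

Choose clusters on a set of $V\ge1$ variables so that every variable is in some cluster. A set of variables is *covered* if it lies inside a cluster. The family $K$ of covered sets, including $\emptyset$, will be called a *cover*. Its maximal members are the *outer regions*, and $M(K)$ denotes their number.

The Kikuchi region graph consists of the outer regions and all their nonempty intersections, with counting numbers

$$c_R=1-\sum_{A\supsetneq R}c_A. \qquad (1)$$

The *total counting number* is $\chi=\sum_{R\ne\emptyset}c_R$. Put $c_\emptyset=1-\chi$, and $c_R=0$ for all other sets that are not regions. Every nonempty covered set lies in a unique smallest region, so (1) gives

$$\sum_{R\supseteq S}c_R=\begin{cases}1&S\in K,\\0&S\notin K.\end{cases} \qquad (2)$$

This property is known as total balance. By Möbius inversion it determines the counting numbers (An, 1988):

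$$c_R=\sum_{S\in K,\ S\supseteq R}(-1)^{|S\setminus R|}. \qquad (3)$$

Let $E$ be the number of covered pairs. Summing (2) over single variables and over pairs gives

$$\sum_Rc_R|R|=V,\qquad \sum_Rc_R\binom{|R|}2=E. \qquad (4)$$

*Beliefs* are distributions $q_S$, $S\in K$, that are consistent under marginalization. They need not be marginals of a joint distribution. For a model proportional to $\prod_af_a(x_a)$ whose factor scopes are covered, the Kikuchi entropy and free energy are

$$H_K(q)=\sum_Rc_RH(q_R),\qquad F_K(q)=-\sum_a\mathbb E_{q_a}\log f_a-H_K(q).$$

Logarithms are to base 2. The estimate of the log partition function is $-\min_qF_K(q)$.

With $Q$ states per variable, uniform beliefs have entropy $V\log Q$, and $K$ is *maxent-normal* if no beliefs have more. We write $H^*(K)$ for the maximum of $H_K$ over beliefs on **binary** variables. Thus $H^*(K)\ge V$.

For example, the width-$w$ star of Welling et al. (2005) has a root $W$ of $w$ variables and outer regions $W\cup\{i,j\}$ for all distinct $i,j\notin W$. Its entropy is

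$$H(x_W)+\sum_iH(x_i\mid x_W)-\sum_{i<j}I(x_i;x_j\mid x_W).$$

So it is maxent-normal for every $Q$, and it has $\binom{V-w}2$ outer regions.

The *restriction* of $K$ to a set $Y$ is $K[Y]=\{S\in K:S\subseteq Y\}$. Its counting numbers are

$$c^Y_T=\sum_{R:\ R\cap Y=T}c_R, \qquad (5)$$

because these numbers satisfy (2) for $K[Y]$. For $Y=\emptyset$ we have $M=1$ and $H^*=0$.

**Theorem 1** If $Y_1,\dots,Y_j$ are disjoint, then $H^*(K)\ge\sum_iH^*(K[Y_i])$.

**Proof:** Take maximizing beliefs $q^i$ on each $K[Y_i]$. Let $q_S$ be the product of the $q^i_{S\cap Y_i}$, with all remaining variables fixed at 0. These beliefs are consistent. Their entropy is $\sum_i\sum_Rc_RH(q^i_{R\cap Y_i})$, which by (5) is the stated sum. □

## 3 MAXIMALITY

We begin with large alphabets, where the mechanism is easiest to see. The test beliefs come from Reed–Solomon codes, a familiar source of extreme entropy functions (see e.g. Reing et al., 2018).

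**Theorem 2** Let $Q\ge V$ be a prime power, and let $K$ be maxent-normal for $Q$ states. The number $L$ of outer regions with at least three variables satisfies

$$L\le E-V+\chi .$$

In particular, $L\le E-V+1$ when the total counting number is one.

**Proof:** Fix $N\ge2$. Let the variables be the values, at $V$ distinct points, of a uniformly random polynomial of degree less than $N$ over $\mathbb F_Q$. In units of $\log Q$, a set $S$ has entropy $\min(|S|,N)$.

Let $L_{N+1}$ be the number of outer regions with exactly $N+1$ variables. Replace the belief on each of them by the uniform distribution. Their proper subsets were already uniform, so consistency is preserved, and each replacement adds one unit of entropy. By (4), the Kikuchi entropy is now

$$V-\sum_Rc_R(|R|-N)_++L_{N+1}.$$

Maxent-normality gives $L_{N+1}\le\sum_Rc_R(|R|-N)_+$. Sum over $N\ge2$, using (4) and the identity $\sum_{N\ge2}(j-N)_+=\binom j2-j+1$ for $j\ge1$. □

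The 1-star attains the bound. For fixed $w$, the $w$-star attains it asymptotically as $V\to\infty$. Quadratic bounds of this kind are known for 2-collapsible complexes (Kalai, 1984); here the hypothesis is an entropy inequality.

## 4 THE QUADRATIC LAW

To study convergence for a given model, the alphabet must stay fixed while the regions grow. We also need a bound that tolerates a failure of maxent-normality. This section obtains both by replacing Reed–Solomon codes with random binary codes.

### 4.1 Random parity checks

Give each variable $i$ an independent uniform vector $z_i\in\mathbb F_2^N$. Call a nonempty set $S$ a *check* if $\sum_{i\in S}z_i=0$, and put

$$D_N(S)=|S|-\operatorname{rank}\{z_i:i\in S\}.$$

Then $S$ contains $2^{D_N(S)}-1$ checks. Let $\delta_N(j)=\mathbb E D_N(S)$ for $|S|=j$.

Counting numbers can be exponentially large, so we need exact formulas for $\delta_N$.

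**Theorem 3** There are numbers $a_N\in[1,2]$ and $b_N\in[-17,17]$, and constants $0<\gamma<2$ and $\kappa>0.12$, such that for all $j\ge0$,

$$\sum_{N\ge1}a_N\delta_N(j)=\binom j2+\gamma j, \qquad (6)$$

$$\sum_{N\ge0}b_N\delta_N(j)=\frac\kappa2\left(1-(-1)^j\right). \qquad (7)$$

**Proof:** Reveal the vectors one at a time. The codimension $r$ of their span is a Markov chain started at $N$. It stays at $r$ with probability $2^{-r}$ and otherwise moves to $r-1$. The nullity $D_N$ increases by one exactly when the chain stays. The transition matrix $P$ acts on row vectors by

$$(bP)_r=b_r2^{-r}+b_{r+1}(1-2^{-r-1}).$$

For any bounded $b$,

$$\sum_{N\ge0}b_N\big(\delta_N(j+1)-\delta_N(j)\big)=\sum_{r\ge0}(bP^j)_r\,2^{-r}. \qquad (8)$$

The series converge absolutely, since after $j$ steps $r\ge N-j$.

Take $a_0=0$ and $a_r=1/(1-2^{-r})$ for $r\ge1$. If $e_0$ is the unit mass at 0, then $aP=a+e_0$ and $e_0P=e_0$. So the right side of (8) is $\gamma+j$, where $\gamma=\sum_{r\ge1}1/(2^r-1)<2$. Summing over $j$ gives (6).

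Next take $b_0=1$ and

$$b_{r+1}=-b_r\,\frac{1+2^{-r}}{1-2^{-r-1}}.$$

Then $bP=-b$, and $|b_r|$ increases to $2\prod_{i\ge1}\frac{1+2^{-i}}{1-2^{-i}}<17$. The right side of (8) is $(-1)^j\kappa$ with $\kappa=\sum_rb_r2^{-r}$, which gives (7).

To evaluate $\kappa$, write $(y;t)_r=\prod_{i=0}^{r-1}(1-yt^i)$. The $q$-binomial theorem (Gasper & Rahman, 2004, sec. 1.3) states that for $|x|,|t|<1$,

$$\sum_{r\ge0}\frac{(y;t)_r}{(t;t)_r}x^r=\frac{(xy;t)_\infty}{(x;t)_\infty}.$$

With $t=\frac12$, $y=-1$ and $x=-\frac12$, this gives $\kappa=\prod_{i\ge1}\frac{1-2^{-i}}{1+2^{-i}}>0.12$. □

### 4.2 Counting outer regions

In the spirit of Clarkson & Shor (1989), we count the maximal sets of a random sample.

**Theorem 4** Let $K$ be any cover of $V$ variables, and let $Y$ be a uniformly random subset of the variables. Then

$$\text{(a)}\quad \mathbb E\,M(K[Y])\le17\,V H^*(K),$$

$$\text{(b)}\quad M(K)\le\sum_Rc_R^2\le\big(2000\,VH^*(K)\big)^2.$$

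**Proof:** Write $H^*=H^*(K)$, $\Delta=H^*-V\ge0$ and $\Psi_N=\sum_Rc_R\delta_N(|R|)$.

*Deleting isolated checks.* Fix the vectors $z_i$, and set $x_i=\langle z_i,\xi\rangle$ with $\xi$ uniform in $\mathbb F_2^N$. The marginal on $S$ has entropy $|S|-D_N(S)$. It is uniform if $S$ contains no check.

For nonempty $S\in K$, let $U(S)=\{i:S\cup\{i\}\in K\}$. Call $S$ *isolated* if it is a check and is the only check inside $U(S)$. Let $I_N$ be the number of isolated sets. A covered set $R$ that contains an isolated $S$ lies inside $U(S)$, so $S$ is the only check in $R$. Replace the belief on every such $R$ by the uniform distribution, which adds one bit to its entropy.

The new beliefs are consistent. If $R$ was changed, each subset of $R$ either contains $S$ or contains no check, and in both cases its belief is now uniform. If $R$ was not changed, none of its subsets was.

By (2), each isolated $S$ adds $\sum_{R\supseteq S}c_R=1$ to the Kikuchi entropy. Hence $H^*\ge V-\sum_Rc_RD_N(R)+I_N$. Taking expectations,

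$$\Psi_N+\Delta\ \ge\ \mathbb E I_N\ \ge\ 0. \qquad (9)$$

*Summing over $N$.* We have $\delta_N(j)\le\mathbb E(2^{D_N}-1)\le2^{j-N}$. Also, (3) gives $\sum_R|c_R|2^{|R|}\le\sum_{S\in K}3^{|S|}\le4^V$. Therefore $\sum_{N>2V}|\Psi_N|\le1$.

By (4) and (6), $\sum_{N\ge1}a_N\Psi_N=E+\gamma V$. Since $1\le a_N\le2$ and the left side of (9) is nonnegative,

$$\sum_{N=1}^{2V}(\Psi_N+\Delta)\le\sum_{N=1}^{2V}a_N(\Psi_N+\Delta)\le E+2V+2+4V\Delta\le4VH^*. \qquad (10)$$

*Part (a).* Let $S\in K$ be nonempty and put $u=|U(S)|$. The sums $\sum z_i$ over two distinct nonempty sets are independent and uniform. So $S$ is isolated with probability at least $2^{-N}(1-2^{u-N})$. At $N=u+1\le2V$, this equals $2^{-u}/4$.

On the other hand, $S$ is maximal in $K[Y]$ exactly when $Y\cap U(S)=S$, which has probability $2^{-u}$. Allowing one for the empty set, (9) and (10) give

$$\mathbb E M(K[Y])\le1+4\sum_{N=1}^{2V}\mathbb EI_N\le1+16VH^*.$$

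*Part (b).* Since $\Psi_0=V$, the same estimates give

$$\sum_{N\ge0}|\Psi_N|\le V+(4VH^*+2V\Delta)+1\le6VH^*.$$

By (7) and $\sum_Rc_R=1$,

$$\Big|\sum_Rc_R(-1)^{|R|}\Big|=\Big|1-\frac2\kappa\sum_{N\ge0}b_N\Psi_N\Big|\le2000\,VH^*.$$

Apply this to each restriction $K[Y]$. By (5) and Th.1, we get $|\sum_Rc_R(-1)^{|R\cap Y|}|\le2000VH^*$ for every $Y$; for $Y=\emptyset$ the sum is 1. By Parseval's identity, the mean square of these sums over $Y$ is $\sum_Rc_R^2$. Finally, every outer region has $c_R=1$. □

Stars of fixed width have $H^*=V$ and $\mathbb EM(K[Y])\sim V^2/8$, so (a) is sharp up to the constant. Part (b) has a worse exponent, but it applies to $K$ itself. We will use it for union bounds.

## 5 LATTICES

A *lattice cover of stride $\ell$* is a cover $K$ of $\mathbb Z^d$ generated by finitely many finite clusters and all their translates by $\ell\mathbb Z^d$. The usual cluster variation method has $\ell=1$. Define

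$$h^*(K)=\liminf_{N\to\infty}\frac{H^*(K[\Lambda_N])}{N^d},\qquad\Lambda_N=\{1,\dots,N\}^d.$$

Always $h^*\ge1$, with equality if the restrictions are maxent-normal for binary variables.

To see why dimension matters, take a cubic cluster and place $j$ sites along a normal line through each of its $2d$ faces. As the cube slides, it exchanges sites at one face for sites at the opposite face. This produces about $j^d$ outer regions on $2dj$ variables, which exceeds a quadratic bound when $d\ge3$.

For a general cover, other clusters may contain these sets and destroy their maximality. We first find a covered set for which this cannot happen.

In this section $d\ge3$, $K$ covers a cube of side $n\ge2$, and no covered set has more than $m$ sites. Thus $m\ge n^d\ge8$. We put $k=2+\log m$. The letter $C$ denotes constants, at least 1, that depend only on $d$ and may change from line to line.

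### 5.1 A set that is sensitive to translation

For a positive definite matrix $\Sigma$, write $|u|_\Sigma=(u^\top\Sigma^{-1}u)^{1/2}$. For weights $w$ on sites, write $w(B)=\sum_{y\in B}w(y)$.

**Theorem 5** There are a covered set $A$, a matrix $\Sigma\succeq n^2I$ and weights $w:\mathbb Z^d\to[0,\infty)$ with the following properties.

(a) For all $y\in\mathbb Z^d$ and all integers $1\le s\le n$, $\ \sum_{z\in s\mathbb Z^d}w(y-z)\le Cs^{-d}$.

(b) If $t,t'\in\mathbb Z^d$ satisfy $|t|_\Sigma,|t'|_\Sigma\le1/(Ck^2)$, then every covered set $G$ satisfies

$$w\Big(\big((A+t)\cup(A+t')\big)\setminus G\Big)\ge\frac{|t-t'|_\Sigma}{Ck^2}.$$

**Proof:** Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. From its formula and $|x-t|_\Sigma^2\ge\frac12|x|_\Sigma^2-|t|_\Sigma^2$,

$$\phi_\Sigma(x-t)\le C\phi_{2\Sigma}(x)\ \text{ if }|t|_\Sigma\le\sqrt d,\qquad|\partial_u\phi_\Sigma(x)|\le C|u|_\Sigma\,\phi_{2\Sigma}(x). \qquad (11)$$

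If $\Sigma\succeq n^2I$ and $s\le n$, the first inequality bounds $\phi_\Sigma(x)$ by $C$ times the average of $\phi_{2\Sigma}$ over $x+[0,s]^d$. Hence

$$\sum_{z\in s\mathbb Z^d}\phi_\Sigma(x-z)\le Cs^{-d}. \qquad (12)$$

This also applies with $2\Sigma$ in place of $\Sigma$.

*Choice of $A$ and $\Sigma$.* For a finite set $G$, let $g_{G,\Sigma}(x)=\sum_{y\in G}\phi_\Sigma(x-y)$. Choose $A\in K$ and $\Sigma\succeq n^2I$ to maximize

$$\sqrt{\det\Sigma}\ \int_{\mathbb R^d}g_{A,\Sigma}^{\,k}. \qquad (13)$$

Write $D=\sqrt{\det\Sigma}$. Since $g_{A,\Sigma}\le m/D$ and $\int g_{A,\Sigma}\le m$, the objective is at most $m^kD^{2-k}$, which tends to 0 as $D\to\infty$. The admissible matrices with $D$ below a given bound form a compact set, and there are finitely many $A$ up to translation. So a maximizer exists. Put $g=g_{A,\Sigma}$ and $\Phi=\int g^k$.

The covered cube with covariance $n^2I$ gives a function that is at least $1/C$ on a set of volume at least 1. Thus $C^{-k}\le D\Phi\le m^kD^{2-k}$. As $k\ge4$, this gives $D\le(Cm)^2$ and $\Phi\ge C^{-k-2}m^{-2}$. By Hölder's inequality and $k-1\ge\log m$,

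$$\int g^{k-1}\le\Phi\,(m/\Phi)^{1/(k-1)}\le C\Phi. \qquad (14)$$

Define

$$w(y)=\frac1\Phi\int g(x)^{k-1}\phi_{2\Sigma}(x-y)\,dx.$$

Property (a) follows from (12) and (14).

*Sensitivity in every direction.* Let

$$\rho(u)=\frac1\Phi\int|g(x-u)^k-g(x)^k|\,dx.$$

This function is even and subadditive. By (11) and (12), $|\partial_ug|\le C|u|_\Sigma$. With (14), this gives

$$\rho(u)\le\frac k\Phi\int g^{k-1}|\partial_ug|\le C_1k|u|_\Sigma \qquad (15)$$

for a constant $C_1\ge1$ depending only on $d$.

For a lower bound, let $|v|_\Sigma=1$ and $\Sigma'=\Sigma+3vv^\top$. Then $\det\Sigma'=4\det\Sigma$, so maximality in (13) gives $\int g_{A,\Sigma'}^k\le\Phi/2$. Moreover, $g_{A,\Sigma'}(x)=\mathbb E\,g(x-Zv)$, where $Z$ is a centered Gaussian scalar of variance 3.

Convexity of the $k$th power, together with $a^{k-1}(a-b)\le|a^k-b^k|$ for $a,b\ge0$, gives

$$g_{A,\Sigma'}(x)^k\ge g(x)^k-k\,\mathbb E\,|g(x)^k-g(x-Zv)^k|.$$

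Integrating, we obtain $\mathbb E\rho(Zv)\ge1/(2k)$.

Now let $u\ne0$ and $v=u/|u|_\Sigma$. Write $Zv$ as $ju$ plus a remainder of norm at most $|u|_\Sigma$, where $j$ is an integer with $|j|\le|Z|/|u|_\Sigma$. Subadditivity, (15) and $\mathbb E|Z|\le2$ give

$$\frac1{2k}\le\frac{2\rho(u)}{|u|_\Sigma}+C_1k|u|_\Sigma.$$

Consequently,

$$\rho(u)\ge\frac{|u|_\Sigma}{8k}\qquad\text{whenever }|u|_\Sigma\le\frac1{4C_1k^2}. \qquad (16)$$

*Property (b).* Let $|t|_\Sigma,|t'|_\Sigma\le1/(8C_1k^2)$. Put

$$B=((A+t)\cup(A+t'))\setminus G,\qquad\bar g(x)=\max\{g(x-t),\,g(x-t')\}.$$

Both translates lie in $G\cup B$, so $g_{G,\Sigma}\ge\bar g-g_{B,\Sigma}$. By convexity,

$$g_{G,\Sigma}^k\ge\bar g^{\,k}-k\,\bar g^{\,k-1}g_{B,\Sigma}.$$

We integrate the three terms. Maximality of $A$ gives $\int g_{G,\Sigma}^k\le\Phi$. The definition of $\rho$ gives $\int\bar g^{\,k}=\Phi(1+\rho(t-t')/2)$. By (11),

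$$\int\bar g^{\,k-1}g_{B,\Sigma}\le\sum_{\tau\in\{t,t'\}}\sum_{y\in B}\int g(x)^{k-1}\phi_\Sigma(x+\tau-y)\,dx\le C\Phi\,w(B).$$

Hence $w(B)\ge\rho(t-t')/(Ck)$, and (16) finishes the proof. □

### 5.2 Divergence

**Theorem 6** Let $d\ge3$. Suppose a lattice cover $K$ of stride $\ell$ covers a cube of side $n\ge2$ and has no region with more than $m$ sites. Then

$$h^*(K)\ \ge\ \frac{(n/\ell)^{d-2}}{C\,(\log m)^{2d+6}},$$

where $C$ depends only on $d$.

**Proof:** Put $\varepsilon=\ell/n$. We may assume $\varepsilon\le1/(C_0k^2)$ for a sufficiently large constant $C_0=C_0(d)$, since otherwise the claim follows from $h^*\ge1$. We may also assume $h^*\le m$, since $m\ge n^d$.

*Few outer regions on any small set.* Let $1\le|B|\le2m$. A translate of $B$ meets at most $|B|^2$ translates of $B$. So a greedy choice packs at least $(1-o(1))N^d/(\ell^d|B|^2)$ disjoint translates by vectors of $\ell\mathbb Z^d$ into $\Lambda_N$. Th.1 gives $H^*(K[B])\le\ell^d|B|^2h^*\le4m^4$. By Th.4(b) and $m\ge8$,

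$$M(K[B])\le(16000\,m^5)^2\le m^{20}. \qquad (17)$$

*Many separated translates.* Take $A,\Sigma,w$ from Th.5, and let $r=1/(Ck^2)$ be the radius in part (b). Choose a maximal set $T\subset\ell\mathbb Z^d$ inside the ellipsoid $|t|_\Sigma\le r$ whose points are at mutual $\Sigma$-distance at least $\varepsilon$.

Every point of $\mathbb R^d$ is within $\Sigma$-distance $\sqrt d\,\varepsilon\le r/2$ of $\ell\mathbb Z^d$. So the ellipsoids of radius $(1+\sqrt d)\varepsilon$ around $T$ cover the ellipsoid of radius $r/2$. Those of radius $\varepsilon/2$ have disjoint interiors. Comparing volumes,

$$2\le\frac1{C(\varepsilon k^2)^d}\le|T|\le(1+2r/\varepsilon)^d\le\varepsilon^{-d}\le m. \qquad (18)$$

*A small sample that separates them.* Let $\theta=C_2k^3/\varepsilon$, with $C_2$ chosen below. Define $\pi(y)=\theta w(y)$ on the finite set $A+T$, and $\pi(y)=0$ elsewhere. Let $s$ be the largest multiple of $\ell$ not exceeding $n$, so $s\ge n/2$. By Th.5(a),

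$$\sum_{z\in s\mathbb Z^d}\pi(y-z)\le C_3\theta s^{-d}\le1. \qquad (19)$$

The last inequality holds when $C_0$ is large, because $\theta\le C_2k^3n$, $n\ge C_0k^2$ and $d\ge3$.

Let $X$ contain each site $y$ independently with probability $\pi(y)$, and let $Y$ be a uniformly random subset of $X$. Th.5(a), with spacing 1, gives $\mathbb E|X|\le C\theta$.

Fix distinct $t,t'\in T$ and put $B=(A+t)\cup(A+t')$. If $Y\cap B$ is covered, then $Y$ misses $B\setminus G$ for some outer region $G$ of $K[B]$. By Th.5(b) and (17), the probability of this is at most

$$m^{20}\exp\left(-\frac{\theta\varepsilon}{2Ck^2}\right)\le m^{-2},$$

for a suitable $C_2=C_2(d)$ that does not depend on $C_0$.

By (18), with probability at least $1/2$ this happens for no pair $t,t'$. In that case the covered sets $Y\cap(A+t)$ lie in distinct outer regions of $K[Y]$, so $M(K[Y])\ge|T|\ge2$. By Markov's inequality, with probability at least $1/4$ we have both this and $1\le|X|\le4\mathbb E|X|$. Applying Th.4(a) to $K[X]$, conditionally on $X$, we get $|T|/4\le17\cdot4\,\mathbb E|X|\cdot\mathbb EH^*(K[X])$. Thus

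$$\mathbb E\,H^*(K[X])\ge\frac{|T|}{C\theta}. \qquad (20)$$

*Packing the samples.* Let $J=\lfloor s^d/(C_3\theta)\rfloor\ge1$. Let each site $y$ independently choose at most one label $(z,i)\in s\mathbb Z^d\times\{1,\dots,J\}$, taking $(z,i)$ with probability $\pi(y-z)$. By (19), these probabilities sum to at most one.

The label classes are disjoint, and class $(z,i)$ has the distribution of $X+z$. Translation by $z$ preserves $K$. Apply Th.1 to the classes with $A+T+z\subseteq\Lambda_N$, take expectations, and let $N\to\infty$. By (18) and (20),

$$h^*(K)\ge\frac J{s^d}\cdot\frac{|T|}{C\theta}\ge\frac{|T|}{C\theta^2}\ge\frac{\varepsilon^{2-d}}{Ck^{2d+6}}.$$

Since $k\le2\log m$, this is the claim. □

Say that a model on $\mathbb Z^d$ with $Q\ge2$ states has *bounded interactions* if its factors are positive and there is a $\beta$ such that $\sum_{a\ni i}\max|\log f_a|\le\beta$ at every site $i$. Ising and Potts models at any positive temperature are examples. Let $Z_N$ be the partition function of the factors inside $\Lambda_N$.

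**Theorem 7** Fix $d\ge3$, a stride $\ell$, a number $\alpha<(d-2)/(2d+6)$, and a model with bounded interactions. For all large $n$, let $K_n$ be a lattice cover of stride $\ell$ that covers the factor scopes and a cube of side $n$, and whose regions have at most $2^{n^\alpha}$ sites. Then the error per site,

$$\liminf_{N\to\infty}\frac{-\min_qF_{K_n[\Lambda_N]}(q)-\log Z_N}{N^d},$$

tends to $+\infty$ with $n$. If the region sizes are polynomial in $n$, it is at least $n^{d-2-o(1)}$.

**Proof:** Beliefs that use only two states per variable show that $-\min F\ge H^*(K_n[\Lambda_N])-\beta N^d$. Also $\log Z_N\le(\log Q+\beta)N^d$. So the error is at least $h^*(K_n)-\log Q-2\beta$. Apply Th.6. □

## 6 EXAMPLES

Th.7 applies to the translates of $(n\Omega)\cap\mathbb Z^d$ for any bounded set $\Omega$ with nonempty interior. This includes balls, octahedra and nonconvex shapes. It also applies to any Bravais lattice, after a linear change of coordinates. Adding further translation-invariant clusters of polynomial size cannot restore convergence, however many are added and however they are designed.

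The condition $d\ge3$ is needed. Take all translates of an $n\times n$ square. The counting numbers are products of the one-dimensional ones. Apart from $O(N)$ boundary terms, the entropy on $\Lambda_N$ is a sum over squares $R$ of

$$H(q_R)-H(q_{R'})-H(q_{R''})+H(q_{R'\cap R''}),$$

where $R'$ omits the last row and $R''$ omits the last column. By submodularity, each term is at most $H(q_R)-H(q_{R'\cup R''})\le1$. So $h^*=1$ for every $n$.

The dependence on the stride is also needed, since disjoint cubes have $\ell=n$ and $h^*=1$. Read in the other direction, Th.6 is a design rule. A three-dimensional lattice cover that covers a cube of side $n$, and whose restrictions are maxent-normal for binary variables, must have

$$\ell\ge\frac n{C(\log m)^{12}}.$$

The planar boxes of Welling et al. (2005) overlap only along their sides, so their stride is comparable to their width. In three dimensions, for regions of polynomial size, this is forced up to logarithmic factors.

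The quadratic law also has consequences away from lattices. The 1-star covers all pairs with regions of size three and is maxent-normal. There is no comparable construction for triples.

**Theorem 8** If a cover of $V\ge3$ variables covers all triples and has no region with more than $m$ variables, then $H^*(K)\ge V^2/(Cm\log^3V)$ for an absolute constant $C$. In particular, maxent-normality for binary variables requires $m\ge V/(C\log^3V)$.

**Proof:** Put $\lambda=V/m$. We may assume that $H^*\le V^2$ and, since $H^*\ge V$, that $\lambda$ exceeds a large constant. Th.4(b) gives $M(K)\le(2000V^3)^2$.

Color the variables independently and uniformly with $m$ colors. Let $X$ be one color class and $Y$ a uniformly random subset of $X$. A given outer region meets $Y$ in at least $j$ variables with probability at most $\binom mj(2m)^{-j}\le2^{-j}$. By a union bound and Chebyshev's inequality, with probability at least $1/2$ no outer region meets $Y$ in more than $C\log V$ variables and $\lambda/4\le|Y|\le|X|\le2\lambda$.

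The outer regions of $K[Y]$ cover all triples of $Y$, so on this event $M(K[Y])\ge\lambda^3/(C\log^3V)$. Th.4(a) gives $\mathbb EH^*(K[X])\ge\lambda^2/(C\log^3V)$. Sum over the $m$ colors using Th.1. □

## 7 DISCUSSION

Total balance and maxent-normality have both been recommended as design principles. Together they impose a quadratic budget on outer regions. Stars and sliding planar squares fit within it, while large sliding clusters of moderate growth in three dimensions do not.

Our proofs use only (2), so they apply to every totally balanced region graph with complete regions. The law fails without total balance: the Bethe approximation with a factor on every triple is maxent-normal and has $\binom V3$ outer regions. Th.6 therefore points toward covers with a large stride, or toward other counting numbers, such as those of conditional entropy decompositions (Globerson & Jaakkola, 2007).

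The lattice results are asymptotic and concern the global minimum over all beliefs. They do not exclude an accurate local minimum, and the beliefs we construct need not be translation-invariant. They also do not apply to slabs of fixed thickness, which cover no large cube.

Three questions remain open here. Can the bound on region size in Th.7 be removed? Does divergence persist for arbitrary shapes when the beliefs are required to be translation-invariant? Is the exponent $d-2$ attained by some choice of clusters?
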